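# Exact simulation of unlikely diffusion bridges at polylogarithmic cost, with application to likelihood inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that bridges of a one-dimensional diffusion can be simulated exactly and efficiently by cutting and joining unconditioned sample paths, however unlikely the end-points are. The algorithm never evaluates the coefficients, returns independent draws, and does not need a finite speed measure. For a unit diffusion coefficient and a measurable drift of polynomial growth with bounded outward part, the expected total length of the simulated paths is at most $\Delta\log^3(1/p)$ up to logarithmic factors. Here $\Delta$ is the length of the interval and $p$ is the transition density between the end-points. Earlier methods that join sample paths can need a power of $1/p$ attempts. We also prove that a total length of order $\Delta\log(1/p)$ is necessary in the worst case. The method uses coalescing paths both to find the levels of a splitting scheme and to remove the bias of the scheme. As a consequence, the missing paths of a discretely observed diffusion can be imputed exactly, at any parameter value, at a cost that is polynomial in the terms of the log-likelihood.

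## 1. Introduction

In this paper we ask how much unconditioned simulation is needed to obtain one exact bridge of a one-dimensional diffusion. The question comes from likelihood and Bayesian inference for discretely observed diffusions. There a bridge is needed between every pair of consecutive observations, including outlying ones, and at every parameter value that the computation visits, including badly fitting ones.

Let the bridge go from $a$ to $b$ in time $\Delta$, let $p_\Delta(a,b)$ be the transition density, and put
$$I=\max\{0,-\log p_\Delta(a,b)\}.$$
We measure cost by the total length of the unconditioned paths that are simulated. Our main result, Theorem 2.5, is an exact sampler whose expected cost is at most
$$C\Delta\,(I+S)^3\,\bigl(S+\log(I+S)\bigr)^2. \tag{1.1}$$
Here $S$ is logarithmic in $|a|$, $|b|$, $\Delta$, $1/\Delta$ and a crude bound on the drift. No smoothness, ergodicity or spectral gap is assumed. The bound covers long intervals, end-points far out in the tails, and passages over high barriers.

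The construction is as follows. Short sample paths are started from a fine grid and merged when they meet. Merged paths keep their order, so bisection finds the starting points that can lead to a given target. Working backwards from $b$, this produces nested regions of space–time, each of which is reached from the boundary of the next with probability at most about one half. The bridge is then built forwards. At each boundary, $N$ continuations are tried and one that reaches the next region is kept. This selection is biased, because the chance of success varies along the boundary. We remove the bias by a rejection test that uses the other $N-1$ attempts to bound the number of successes from *every* point of the boundary at once. The test is exact for all $N$, and it rarely rejects when $N$ is large. Finally, a short time-reversed path ties the result to $b$.

The idea of building bridges from unconditioned paths that meet is due to Bladt and Sørensen [6], with a correction by Bladt, Mider and Sørensen [5]. They join a path from $a$ to a time-reversed path from $b$, and use the result as a Metropolis–Hastings proposal. Bladt, Finch and Sørensen [4] treated multivariate diffusions, and Mider, Jenkins, Pollock, Roberts and Sørensen [20] removed the discretization error. For ergodic diffusions and fixed end-points these methods cost $O(\Delta)$ per iteration. However, the two paths in [5, 6, 20] must meet by chance, and Section 3 shows that this can take a number of attempts exponential in $I$.

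The rejection samplers of Beskos, Papaspiliopoulos and Roberts [2] give independent exact bridges, at a cost that is typically exponential in $\Delta$. Lee, Doucet and Łatuszyński [16] simulate discrete-time Feynman–Kac paths perfectly when a minorization constant is known. Recently Blanchet, Jin and Liu [7] obtained exact bridges for multivariate diffusions with bounded, continuously differentiable coefficients, which their algorithm evaluates. For fixed end-points their expected work is polynomial in $\Delta$, with a time grid of order $\Delta^4$ points. To our knowledge, no bound like (1.1) was known for any exact bridge sampler.

Several of our tools have well-known sources. Nested regions are the basis of multilevel splitting; see Cérou and Guyader [10]. Splitting is known to be efficient when a good importance function is supplied, as in Dean and Dupuis [11] and Bréhier, Lelièvre and Rousset [9], and it gives approximate conditional samples, as in Botev and L'Ecuyer [8]. Importance functions are learned from pilot runs by Lin, Chen and Mykland [17] and by Lucente, Rolland, Herbert and Bouchet [18]. Coalescing paths and their backward duals go back to Arratia [1], and the use of order to control all starting points at once to Propp and Wilson [21]. Our rejection test plays the role of a Bernoulli factory in the sense of Keane and O'Brien [15], but it needs no prior bound on the probability that it amplifies.

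Like the theory in [6], our results concern an ideal simulator that returns continuous paths, whose extrema, hitting times and meeting times can be read off. We do not count arithmetic operations as in [7], so the two results do not contain one another. The number of calls to the simulator is polynomial, with a large exponent that we have not tried to reduce.

Section 2 contains the algorithm, the proof that it is exact, and upper and lower bounds on the cost. Examples are given in Section 3, and the consequences for likelihood inference in Section 4. Section 5 sums up.

## 2. Diffusion bridge simulation

### 2.1. Coalescing paths

Let $X$ be the weak solution on $\mathbb R$ of
$$dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{2.1}$$
We assume that $\alpha$ and $\sigma>0$ are Borel functions, that $\alpha$, $\sigma$ and $1/\sigma$ are locally bounded, and that $X$ does not explode. Its law from $x$ is $P_x$. With the speed density
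$$m(x)=\sigma(x)^{-2}\exp\Bigl(2\int_0^x\alpha(y)\sigma(y)^{-2}\,dy\Bigr),$$
the transition density is $p_t(x,y)=q_t(x,y)m(y)$, where $q$ is positive, jointly continuous and symmetric in $x,y$; see Itô and McKean [13], Section 4.11. The law $P^{a,b}$ of the $(0,a,\Delta,b)$-bridge has density $q_{\Delta-t}(X_t,b)/q_\Delta(a,b)$ with respect to $P_a$ on $[0,t]$, for $t<\Delta$; see Fitzsimmons, Pitman and Yor [12].

A *call* to the simulator returns an independent solution of (2.1) from a chosen point over a chosen time interval. The *cost* of the call is the length of that interval.

Fix $n\ge2$, put $\delta=\Delta/n$ and $t_j=j\delta$, and call $[t_{j-1},t_j]$ *step $j$*. Given finitely many space–time starting points in step $j$, simulate paths from them up to time $t_j$, one after the other. As soon as a new path meets an earlier member of the family, let it follow that member. We call the result a *coalescing family*.

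By the strong Markov property at the successive meeting times, this is the system in which particles move independently until they meet, and together afterwards. Its law therefore does not depend on the order of simulation. Every subfamily is a coalescing family, every member is a solution of (2.1), and no two members cross. For any order, the rule above gives the conditional law of the next member given the previous ones. Hence members can be generated on demand, in an order that depends on what has been seen.

Fix a finite set $\mathcal M\subset\mathbb R$, the *mesh*. A *web* consists of $n$ independent coalescing families
$$\{\varphi_j(y,t):t_{j-1}\le t\le t_j\}_{y\in\mathcal M},\qquad \varphi_j(y,t_{j-1})=y.$$
A path from $(s,x)$ is *attached* to the web by treating it, on each step that it traverses, as one more member of the family. The attached path is then a solution of (2.1) from $(s,x)$, and the law of the web does not depend on $(s,x)$. To generate the pair, we first simulate the path with one call, and then those web paths that are needed.

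A *ceiling* is a sequence $e=(e_1,\dots,e_n)$ in $(-\infty,\infty]$. Given a web, put $l_n=\infty$, and for $j=n,\dots,1$ define
$$l_{j-1}=\max\{y\in\mathcal M:\ \max_t\varphi_j(y,t)<e_j,\ \ \varphi_j(y,t_j)\le l_j\},\qquad \underline x_j(e)=\min_t\varphi_j(l_{j-1},t). \tag{2.2}$$
If no mesh point qualifies, both quantities are $-\infty$. The qualifying points form an initial segment of $\mathcal M$, so bisection finds $l_{j-1}$ with at most $\lceil\log_2(|\mathcal M|+1)\rceil$ calls of length $\delta$. For a *floor* $f$, the numbers $\overline x_j(f)$ are defined in the same way with the order of $\mathbb R$ reversed.

A *region* is a closed set
$$F=\bigcup_{j=1}^n\,[t_{j-1},t_j]\times(A_j\cup D^c),$$
where $D$ is a bounded open interval and each $A_j$ is a compact interval or empty. The part formed by the $A_j$ is its *tube*. The part formed by $D^c$ accounts for paths that leave the range of the mesh. Write $\inf A$ for the ceiling $(\inf A_j)_j$ and $\sup A$ for the floor $(\sup A_j)_j$, with $\inf\varnothing=\infty$ and $\sup\varnothing=-\infty$. The *envelope* of $F$ in a web is the sequence of open sets
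$$U_j=\bigl\{x:\underline x_j(\inf A)<x<\overline x_j(\sup A)\bigr\}\cup\bigl\{x>\underline x_j(\sup D)\bigr\}\cup\bigl\{x<\overline x_j(\inf D)\bigr\}.$$
It is a function of $F$ and the web alone.

**Lemma 2.1.** *Let $t_{j-1}<s\le t_j$. If a path attached at $(s,x)$ hits $F$, then $x\in U_j$.*

*Proof.* Suppose $x\le\underline x_j(e)$. On step $j$ the attached path stays at or below $\varphi_j(l_{j-1},\cdot)$. So it stays below $e_j$ and ends at or below $l_j$. By induction it stays below $e_i$ on every step $i\ge j$. The corresponding statement holds for floors. Thus if $x\notin U_j$, the path remains in $D$ and passes either wholly below or wholly above the tube. ∎

### 2.2. Exact bridge simulation

Besides $n$ and $\mathcal M$, the algorithm uses integers $L,N\ge2$, bounded open intervals $D_0\supset D_1\supset\dots\supset D_L\ni a$, a time $\tau\in(0,\Delta]$, and a compact interval $B$ with $b$ in its interior. Let $G_\downarrow$ be the set of paths on $[\Delta-\tau,\Delta]$ that stay in the interior of $B$, start above $b$ and end below $b$. Let $G_\uparrow$ be the set of their time reversals.

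One *trial* consists of the following four parts, and it ends at the first rejection.

**(1) Find the regions.** Let $F_0$ be the region given by $D_0$, $A_{0,n}=B$ and $A_{0,j}=\varnothing$ for $j<n$. For $k=1,\dots,L$, compute the envelopes of $F_{k-1}$ in $N$ new independent webs. Let $A_{k,j}$ be the smallest closed interval containing $A_{k-1,j}$ and all $x\in D_k$ that lie in at least $N/2$ of the $N$ sets $U_j$. Let $F_k$ be the region given by $D_k$ and the $A_{k,j}$, and let $\Gamma_{k,j}$ be the closure of $D_k\setminus A_{k,j}$. Then $F_0\subset\dots\subset F_L$. Let $k_*$ be the largest $k$ with $(0,a)\notin F_k$.

**(2) Start.** Run the diffusion from $(0,a)$ until it hits $F_{k_*}$. Reject if this has not happened by time $\Delta$.

**(3) Advance.** For $k=k_*,\dots,1$, let $(s,x)$ be the current end of the path, and do the following.

- (a) Simulate $N$ independent paths from $(s,x)$ up to time $\Delta$, each attached to a new web of its own. Compute the envelopes $U^1,\dots,U^N$ of $F_{k-1}$ in these webs.
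- (b) Let $H$ be the number of the paths that hit $F_{k-1}$. Reject if $H=0$. Otherwise choose one of these $H$ paths uniformly, say number $i$, and put
$$V_i=1+\max_{1\le j\le n}\ \max_{y\in\Gamma_{k,j}}\ \#\{i'\ne i:\ y\in U^{i'}_j\}. \tag{2.3}$$
- (c) With probability $H/V_i$, append path $i$ up to its first visit to $F_{k-1}$. Otherwise reject.

**(4) Tie the path to $b$.** Extend the path to time $\Delta$ by one more call, and denote it by $X$. Simulate an independent diffusion $X'$ from $b$, and put $Y_t=X'_{\Delta-t}$ for $\Delta-\tau\le t\le\Delta$. Define
$$\rho=\inf\{t\ge\Delta-\tau:X_t\in B\},\qquad \zeta=\inf\{t\ge\rho:X_t=Y_t\}.$$
Reject unless $\zeta<\Delta$. Let $Z$ equal $X$ before $\zeta$ and $Y$ afterwards, and let $Z'$ equal $Y$ before $\zeta$ and $X$ afterwards. Accept $Z$ if $X_\rho\le b$ and $Z'\in G_\downarrow$, or if $X_\rho>b$ and $Z'\in G_\uparrow$. Otherwise reject.

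Let $P_m$ be the $\sigma$-finite law of the diffusion on $[\Delta-\tau,\Delta]$ with initial measure $m(x)\,dx$. Put
$$\beta=P_m(G_\downarrow),\qquad \pi=\beta\,q_\Delta(a,b).$$
Given the regions, put $\kappa_k=N\,\mathbb E(1/V_1)$, where $V_1$ is computed by (2.3) from $N-1$ independent webs.

**Theorem 2.2.** *For every choice of the tuning parameters, $H\le V_i$ in part (3), and*
$$\mathbb P(\text{accept},\,Z\in\cdot\mid F_0,\dots,F_L)=\kappa_1\cdots\kappa_{k_*}\,\pi\,P^{a,b}(\cdot). \tag{2.4}$$
*In particular, an accepted path is an exact $(0,a,\Delta,b)$-bridge.*

We first study part (4) on its own. The first half of the next lemma is the exchange argument of Karlin and McGregor [14], which also underlies [5, 6].

**Lemma 2.3.** *Apply part (4) to a path $X$ with law $P_a$.*

*(i) On $\{\zeta<\Delta\}$, the law of $(Z,Z')$ is the restriction of $q_\Delta(a,b)\,P^{a,b}\otimes P_m$ to $\{\zeta<\Delta\}$. This holds for any closed set $B$.*

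*(ii) $\mathbb P(\text{accept},Z\in\cdot)=\pi P^{a,b}(\cdot)$.*

*Proof.* Fix $t\in(\Delta-\tau,\Delta)$. By the symmetry of $q$, the law of $Y$ up to time $t$ has density $q_{\Delta-t}(Y_t,b)$ with respect to $P_m$. In particular $Y$ has the transition probabilities of a bridge ending in $b$.

Exchanging the two paths after the stopping time $\zeta$ leaves $\rho$ and $\zeta$ unchanged. By the strong Markov property it also preserves $P_a\otimes P_m$. On $\{\zeta\le t\}$, the law of $(Z,Z')$ up to time $t$ is therefore
$$q_{\Delta-t}(Z_t,b)\,P_a\otimes P_m=q_\Delta(a,b)\,P^{a,b}\otimes P_m .$$
On this event, $Z$ continues after $t$ as a bridge to $b$, and $Z'$ as an independent unconditioned diffusion. So the identity holds for the whole paths. Letting $t\uparrow\Delta$ proves (i).

For (ii), take a path $z$ that ends in $b$ and has $z_\rho\le b$, and take any $z'\in G_\downarrow$. If $\rho=\Delta-\tau$, then $z'_\rho>b\ge z_\rho$. If $\rho>\Delta-\tau$, then $z_\rho=\min B<z'_\rho$. Since $z'_\Delta<b=z_\Delta$, the condition $\zeta<\Delta$ holds automatically. The same is true when $z_\rho>b$ and $z'\in G_\uparrow$. By (i), the accepted paths thus have density $q_\Delta(a,b)P_m(G_\downarrow)$ or $q_\Delta(a,b)P_m(G_\uparrow)$ with respect to $P^{a,b}$. Both equal $\pi$, because $P_m$ is invariant under time reversal. ∎

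*Proof of Theorem 2.2.* Condition on the regions. They are nested, so at the start of stage $k$ the point $(s,x)$ is the first visit of the path to $F_k$. As $F_k$ is closed and does not contain $(0,a)$, we have $t_{j-1}<s\le t_j$ for some $j$. During $(t_{j-1},s)$ the path is in $D_k\setminus A_{k,j}$, so $x\in\Gamma_{k,j}$. By Lemma 2.1, $x\in U_j^{i'}$ for each of the $H-1$ successful paths $i'\neq i$. Hence $H\le V_i$.

Given the paths and webs, a successful path $i$ is chosen and appended with probability $(1/H)(H/V_i)=1/V_i$. Now $V_i$ is a function of the other $N-1$ webs. It is therefore independent of path $i$, and its law does not depend on $(s,x)$. Summing over $i$, the sub-probability law of the appended piece is $\kappa_k$ times the law of a diffusion from $(s,x)$, stopped on $F_{k-1}$ and restricted to the event that it hits $F_{k-1}$.

By the strong Markov property, the path $X$ in part (4) has sub-probability law $\kappa_1\cdots\kappa_{k_*}P_a(\,\cdot\,;X\text{ hits }F_0)$. Acceptance implies $X_\Delta=Z'_\Delta\in B$, so the restriction to paths that hit $F_0$ has no effect. Lemma 2.3(ii) now gives (2.4). ∎

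### 2.3. Unlikely end-points and long time intervals

It remains to show that the factors $\kappa_k$ make up for the small number $\pi$. In this subsection $\sigma=1$, and $c,C$ denote positive absolute constants that may change from line to line. Suppose that $L$, the intervals $D_k$ and a number $K$ satisfy the following conditions.

- **(C1)** $K\ge\max(1,\Delta^{-1/2})$, $K^2\Delta\le2^L$, and $|\alpha|\le K$ at all points within distance 2 of $D_0$.
- **(C2)** $a,b\in D_L$. For $1\le k\le L$, a diffusion started within distance 1 of $D_k$ comes within distance 1 of $D_{k-1}^c$ by time $\Delta$ with probability at most $1/L$.
- **(C3)** $p_\Delta(a,b)\ge KL^42^{-L}$.

Choose
$$\tau=K^{-2}L^{-8},\qquad n=\lceil K^2\Delta L^{18}\rceil,\qquad N=\lceil60L^2\log n\rceil,\qquad \omega=\delta/(nL)^2. \tag{2.5}$$
Let the mesh span the closure of $D_0$ with gaps at most $\omega$. Let each end-point of $B$ be at a distance between $\sqrt\tau/2$ and $2\sqrt\tau$ from $b$.

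**Theorem 2.4.** *With these choices a trial costs at most $C\Delta L^3\log n\,\log|\mathcal M|$, and it makes at most $CnL^3\log n\,\log|\mathcal M|$ calls. There are absolute constants $L_0$ and $c_0>0$ such that, if $L\ge L_0$ and (C1)–(C3) hold, the trial accepts with probability at least $c_0$.*

The density in (C3) is unknown, but we can simply try increasing values of $L$. This gives the main result.

**Theorem 2.5.** *Suppose that $\sigma=1$ and that, for some $K_0\ge1$ and $r\ge0$,*
$$|\alpha(x)|\le K_0(1+|x|)^r,\qquad \operatorname{sign}(x)\,\alpha(x)\le K_0,\qquad x\in\mathbb R. \tag{2.6}$$
*Put $S=\log(2+K_0+|a|+|b|+\Delta+\Delta^{-1})$. There is an algorithm that, given only $a,b,\Delta,K_0,r$ and the simulator, returns an exact $(0,a,\Delta,b)$-bridge at expected cost at most*
$$C_r\,\Delta\,(I+S)^3\bigl(S+\log(I+S)\bigr)^2,$$
*where $C_r$ depends only on $r$. For fixed $r$, the expected number of calls is bounded by a polynomial in $I$ and $e^S$.*

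*Remark.* A trial commutes with increasing changes of the state variable. So Theorem 2.4 also covers a locally Lipschitz $\sigma$ for which $\int dx/\sigma(x)$ maps the state interval onto $\mathbb R$. Distances are then measured on that scale, and $\alpha$ and $p_\Delta(a,b)$ are replaced by $\alpha/\sigma-\sigma'/2$ and $\sigma(b)p_\Delta(a,b)$. The mesh and $B$ only have to satisfy inequalities, so the transformation need not be known in closed form.

Three lemmas are needed for the proof of Theorem 2.4. In them we assume (C1)–(C3) and take $L_0$ as large as necessary. Let $D'$ be the set of points within distance 1 of $D_0$, and put
$$\tau_0=K^{-2}L^{-4},\qquad\gamma=8^{-L}.$$
By (C2), $B$ lies in $D_0$ at distance more than 1 from its boundary.

**Lemma 2.6.** *Let $x,x'\in D'$.*

*(i) For $u\le K^{-2}$, the law $P_x$ on $[0,u]$ is within total variation distance $CK\sqrt u$ of Brownian motion from $x$. Independent diffusions from $x$ and $x'$ fail to meet by time $u$ with probability at most $C(K\sqrt u+|x-x'|/\sqrt u)$.*

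*(ii) For $u\le2\tau_0$, $\ P_x(\sup_{s\le u}|X_s-x|\ge L\sqrt u/4)\le\gamma$.*

*(iii) Let $u\le\tau_0$ and $s,s'\in[u/2,2u]$, with $|s-s'|\le u/L^3$ and $|x-x'|\le\sqrt u/L^2$. Then for Borel functions $0\le g\le1$,*
$$E_xg(X_s)\le(1+C/L)\,E_{x'}g(X_{s'})+C\gamma .$$

*Proof.* Until it has moved a distance 1, $X$ agrees in law with a diffusion whose drift is bounded by $K$ everywhere. The relative entropy of that diffusion with respect to Brownian motion on $[0,u]$ is at most $K^2u/2$. Brownian motion moves a distance 1 by time $u$ with probability at most $u\le K\sqrt u$. Pinsker's inequality gives the first claim of (i), and the reflection principle then gives the second.

In (ii) we have $L\sqrt u/4\le1$ and $Ku\le\sqrt u$. The probability is therefore at most $2\exp(-(L/4-1)^2/2)\le\gamma$.

For (iii), we may by (ii) pass to the bounded drift at an error of $\gamma$. The martingale in the Girsanov exponent has quadratic variation at most $2K^2\tau_0=2L^{-4}$. Under both measures, the exponent thus lies in $[-1/L,1/L]$ outside an event of probability $2e^{-cL^2}\le\gamma$. It therefore suffices to prove (iii) for Brownian motion. On $\{y:|y-x|\le L\sqrt u\}$, the logarithm of the ratio of the $N(x,s)$ and $N(x',s')$ densities is at most $C/L$. The complement has $N(x,s)$-probability at most $2e^{-L^2/4}\le\gamma$. ∎

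The regions will be compared with the level sets of a function that the algorithm never sees. Put $T=\Delta+\tau$ and
$$h(t,x)=P_x(X_{T-t}\in B),\qquad 0\le t\le T.$$
This function is continuous for $t<T$, and $h(t,X_t)$ is a bounded right-continuous martingale on $[0,T]$.

Let $R=\sqrt\tau/L^2$. Call two points $(t,x)$ and $(t',x')$ of $[0,\Delta+\tau/2]\times D'$ *neighbours* if $|t-t'|\le\tau/L^3$ and $|x-x'|\le R$. Lemma 2.6(iii), with $u=\tau$ and $g=h(\max(t,t')+\tau/2,\cdot)$, shows that neighbours satisfy
$$h(t',x')\le(1+C/L)\,h(t,x)+C\gamma. \tag{2.7}$$

The next lemma says that a path along which $h$ is small cannot weave between points where $h$ is large.

**Lemma 2.7.** *Let $0<\lambda\le1$.*

*(i) Let $z$ be continuous on $[s,T]$, with $h(u,z_u)<\lambda$ for all $u\in[s,T]$. If $z_T<b$, then $z_t<y$ whenever $s\le t<T$ and $h(t,y)>\lambda$. Otherwise $z_t>y$ for all such $(t,y)$.*

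*(ii) For $t<T$, the set $\{x:h(t,x)\ge\lambda\}$ is a closed interval.*

*Proof.* Let $h(t,y)>\lambda$. If a diffusion from $(t,y)$ reached $\{h\le\lambda\}$ almost surely by time $T$, optional stopping would give $h(t,y)\le\lambda$. So there is a continuous path $w$ on $[t,T]$, with $w_t=y$, along which $h>\lambda$. It cannot meet $z$. As $w_T\in B$ and $z_T\notin B$, claim (i) follows.

If (ii) failed, there would be $x_1<x_2<x_3$ and $\lambda'$ with $h(t,x_2)<\lambda'<\min\{h(t,x_1),h(t,x_3)\}$. By Doob's maximal inequality, some continuous path from $(t,x_2)$ has $h<\lambda'$ throughout. This contradicts (i). ∎

An envelope contains all starting points that lead to the region, by Lemma 2.1. We now show that it is not much larger than this requires.

**Lemma 2.8.** *Let $1\le k\le L$ and $4^{-L}\le\lambda\le1$. Let $F$ be a fixed region with interval $D_{k-1}$, such that $h\ge\lambda$ on its tube. Then its envelope satisfies*
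$$\mathbb P(x\in U_j)\le\frac{h(t,x)}{\lambda}+\frac CL\qquad\text{for }x\in D_k,\ t_{j-1}\le t\le t_j .$$

*Proof.* Put $\lambda'=\lambda(1-C_1/L)$ and $\lambda''=\lambda(1-2C_1/L)$. Since $\gamma\le\lambda/L$, by (2.7) we can choose the absolute constant $C_1$ with two properties. If $h<\lambda'$ at a point, then $h<\lambda$ at its neighbours. If $h<\lambda''$ at a point, then $h<\lambda'$ at its neighbours. We may assume $h(t,x)<\lambda''$, since otherwise the asserted bound is at least 1.

Let $\varepsilon=\sqrt\tau/L^4$. Attach two paths $X^\pm$ to the web at $(t_{j-1},x\pm\varepsilon)$. They form a coalescing pair, and we continue them as such up to time $T$. Consider four events.

- (a) The two paths meet by time $t_{j-1}+\tau/L^6$, and they stay within $R$ of $x$ until they meet.
- (b) $h(u,X_u^+)<\lambda'$ for all $u\in[t_{j-1},T]$.
- (c) Up to time $\Delta$, both paths stay at distance more than 1 from $D_{k-1}^c$.
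- (d) For each sign and each step $i\ge j$, take the nearest mesh points at or below, and at or above, $X^\pm_{t_{i-1}}$. The web paths from these two points meet during the step, and neither moves more than $\varepsilon/4$.

By Lemma 2.6(i) and (ii) with $u=\tau/L^6$, event (a) fails with probability at most $C/L$. By Doob's inequality and (2.7), event (b) fails with probability at most
$$h(t_{j-1},x+\varepsilon)/\lambda'\le h(t,x)/\lambda+C/L.$$
By (C2), event (c) fails with probability at most $2/L$.

For (d), condition on the past at time $t_{i-1}$. Apply Lemma 2.6(i) with $u=\omega/K\le\delta$, and Lemma 2.6(ii) with $u=\delta$, noting that $L\sqrt\delta\le\varepsilon$. The probability that (c) holds and (d) fails is then at most
$$2n\bigl(C\sqrt{K\omega}+2\gamma\bigr)\le C/L .$$
Here we used $K\delta\le1$ and $n\le2^{L+1}L^{18}$. It now suffices to show that (a)–(d) imply $x\notin U_j$.

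First we claim that $\underline x_j(e)>x$ if $X^+$ stays more than $R$ below a ceiling $e$ on steps $j,\dots,n$. Let $y_i$ be the smallest mesh point with $y_i\ge X^+_{t_i}$. On step $i$, the path $X^+$ is squeezed between the two web paths in (d). So $\varphi_i(y_{i-1},\cdot)$ stays within $\omega+\varepsilon/2<R$ of $X^+$, and hence below $e_i$. It ends at $X^+_{t_i}\le y_i$. Backward induction in (2.2) gives $l_i\ge y_i$ for $i=n,\dots,j-1$. Thus
$$\underline x_j(e)\ge\min_u\varphi_j(y_{j-1},u)\ge x+\varepsilon-\varepsilon/4>x,$$
as claimed. In the same way, $\overline x_j(f)<x$ if $X^-$ stays more than $R$ above a floor $f$.

By (c), these claims exclude $x$ from the last two of the three sets that form $U_j$.

By (a) and (b), we have $h<\lambda'$ along both paths, since they pass only through neighbours of $(t,x)$ before they meet and coincide afterwards. So both stay at distance more than $R$ from the tube. They end at the same point, so by Lemma 2.7(i) they are either both below the whole tube or both above it, from time $t_{j-1}$ onwards. In the first case $\underline x_j(\inf A)>x$, and in the second $\overline x_j(\sup A)<x$. Hence $x\notin U_j$. ∎

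*Proof of Theorem 2.4.* A trial computes at most $2LN$ envelopes. Each needs at most $4n\lceil\log_2(|\mathcal M|+1)\rceil$ calls of length $\delta$. There are at most $LN+3$ further calls, of length at most $\Delta$. This proves the bounds on the cost and the number of calls.

*Sampling error.* Let $Q_{k,j}(x)$ be the probability, given $F_{k-1}$, that $x\in U_j$ for the envelope of $F_{k-1}$ in a new web. The set $U_j$ is a disjoint union of at most three open intervals. So $1\{x\in U_j\}$ is a signed sum of six indicators, each comparing $x$ with a random end-point.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart [19]), an empirical distribution function based on $N'$ observations has uniform error above $\eta$ with probability at most $2e^{-2N'\eta^2}$. Take $\eta=1/(6L)$ and $N'\ge N-1$. Then, outside an event of probability at most $12n^{-2}\le L^{-2}$, the fraction of $N'$ independent webs with $x\in U_j$ is within $1/L$ of $Q_{k,j}(x)$ for all $j$ and $x$.

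With probability at least $1-1/L$, this holds for all $k$ in part (1). From now on we fix such an outcome of part (1).

*Each stage gains a factor of almost 2.* In part (1), every point of $D_k\setminus A_{k,j}$ lies in fewer than $N/2$ of the sets $U_j$. These sets are open, so the same is true on $\Gamma_{k,j}$. Hence $Q_{k,j}\le1/2+1/L$ on $\Gamma_{k,j}$. The sampling bound for the $N-1$ webs in (2.3) gives $V_1\le N(1/2+3/L)$ with probability at least $1-1/L$. Thus $\kappa_k\ge2(1-7/L)$, and
$$\kappa_1\cdots\kappa_{k_*}\ge c\,2^{k_*}. \tag{2.8}$$

*There are enough stages.* By Lemma 2.6(i), $h\ge\lambda_0$ on the tube of $F_0$, for an absolute constant $\lambda_0\in(0,1]$. We show by induction that
$$h\ge\lambda_k:=\lambda_0\,(1/2-C_2/L)^k\quad\text{on the tube of }F_k,$$
where $C_2-1$ is the constant in Lemma 2.8. Note that $\lambda_k\ge c2^{-k}\ge4^{-L}$ for $k\le L$.

If $x\in D_k$ lies in at least $N/2$ of the sets $U_j$, then $Q_{k,j}(x)\ge1/2-1/L$. Lemma 2.8 with $\lambda=\lambda_{k-1}$ gives $h(t,x)\ge\lambda_k$ for all $t$ in step $j$. The same bound holds on $A_{k-1,j}$. By Lemma 2.7(ii) it holds on $A_{k,j}$, which completes the induction.

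If $k_*<L$, then $(0,a)\in F_{k_*+1}$. Since $a\in D_L$, this point lies in the tube. So in all cases
$$2^{-k_*}\le C\,h(0,a)+2^{-L}. \tag{2.9}$$

*Comparison with $\pi$.* For $b<y<b+\sqrt\tau/4$ we have $m(y)\ge c\,m(b)$. By Lemma 2.6(i), a path from such a $y$ belongs to $G_\downarrow$ with probability at least $c$. Hence $\beta\ge c\sqrt\tau\,m(b)$, and (C3) gives
$$\pi\ge c\sqrt\tau\,p_\Delta(a,b)\ge c\,2^{-L}. \tag{2.10}$$

Next, $\pi$ is the probability that part (4) accepts a path with law $P_a$. Given $X_{\Delta-\tau}=y\in B$, acceptance is an event that depends on two independent paths of length $\tau$, started at $y$ and $b$. For Brownian motion, Lemma 2.3(ii) with $\Delta=\tau$ shows that its probability is $\beta q_\tau(y,b)\ge c$. By Lemma 2.6(i), the drift changes this probability by at most $CL^{-4}$. Therefore
$$\pi\ge c\,P_a(X_{\Delta-\tau}\in B).$$

Finally, for every $y\in\mathbb R$,
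$$P_y(X_{\tau_0+\tau}\in B)\le2P_y(X_{\tau_0-\tau}\in B)+C\gamma .$$
For $y\in D_0$ this is Lemma 2.6(iii) with $u=\tau_0$. For $y\notin D_0$ the left side is at most $\gamma$, by Lemma 2.6(ii) applied at the first visit to the boundary of $D_0$. The Markov property at time $\Delta-\tau_0\ge0$ now gives $h(0,a)\le C\pi+C\gamma$.

Together with (2.9) and (2.10), this yields $2^{-k_*}\le C\pi$. By (2.4) and (2.8), the conditional probability of acceptance is at least $c\,2^{k_*}\pi\ge c$. ∎

*Proof of Theorem 2.5.* For a given $L$, put $D_k=(-d_k,d_k)$, where
$$d_k=1+|a|+|b|+(L-k)\bigl(3+K_0\Delta+L\sqrt\Delta\bigr).$$
Put $K=\max\{\Delta^{-1/2},K_0(3+d_0)^r\}$. Use (2.5), $B=[b-\sqrt\tau,b+\sqrt\tau]$, and a mesh with spacing $\omega$. Then $\log K$, $\log n$ and $\log|\mathcal M|$ are at most $C_r(S+\log L)$.

By (2.6), the event in (C2) requires the driving Wiener process to oscillate by at least $L\sqrt\Delta$ on $[0,\Delta]$. This has probability at most $2e^{-L^2/8}$. Consequently there is an $L_*=C_r(I+S)\ge L_0$ such that (C1)–(C3) hold for all $L\ge L_*$.

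Run $J$ independent trials for each of $L=2,4,8,\dots$, and return the first accepted path. Here $J$ is the smallest integer with $(1-c_0)^J\le2^{-4r-23}$. By Theorem 2.2 the returned path has law $P^{a,b}$.

A trial costs at most $C_r\Delta L^3(S+\log L)^2$. Since $n\le C_re^{C_rS}L^{4r+18}$, it makes at most $C_re^{C_rS}L^{4r+22}$ calls. Once $L\ge L_*$, each further doubling occurs with conditional probability at most $2^{-4r-23}$. Both expectations are therefore bounded by geometric sums, of the order of their terms at $L=L_*$. ∎

### 2.4. A lower bound

No algorithm that sees the drift only through the simulator can avoid a factor $I$ in (1.1).

**Theorem 2.9.** *Let $\sigma=1$ and $\alpha_\pm(x)=\Delta^{-1/2}\bigl(\mu\pm\mu^{-1}\sin(x/\sqrt\Delta)\bigr)$, where $\mu$ exceeds an absolute constant. For both drifts,*
$$-\log\bigl(\sqrt\Delta\,p_\Delta(0,0)\bigr)=\mu^2/2+O(1).$$
*An algorithm that returns an exact $(0,0,\Delta,0)$-bridge for both drifts, without being told the sign, has expected cost at least $c\Delta\mu^2$ for each of them.*

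*Proof.* By scaling we may take $\Delta=1$. By Girsanov's theorem and Itô's formula, the measure $\sqrt{2\pi}\,p_1(0,0)P^{0,0}$, where $\pi$ now denotes the usual constant, has density
$$\exp\Bigl(-\tfrac12\int_0^1(\alpha_\pm^2+\alpha_\pm')(z_t)\,dt\Bigr)=\exp\Bigl(-\frac{\mu^2}2\mp\int_0^1\sin z_t\,dt+O(\mu^{-1})\Bigr)$$
with respect to the Brownian bridge. The error term is uniform in $z$. This proves the first claim. It also shows that, as $\mu\to\infty$, the two bridge laws converge in total variation to different limits. For large $\mu$ their distance is thus at least some $c>0$.

Since $|\alpha_+-\alpha_-|\le2/\mu$, the two laws of the answer to a call of length $u$ have relative entropy at most $2u/\mu^2$, in either direction. By the chain rule, the two laws of the whole run have relative entropy at most $2\mu^{-2}$ times the expected cost. The output is a function of the run, so Pinsker's inequality completes the proof. ∎

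## 3. Examples

We compare Theorem 2.5 with the two-path proposal of [6]. That proposal joins paths as in Lemma 2.3(i), with $\tau=\Delta$ and $B=\mathbb R$. If $m$ is normalized to be a probability density, the lemma shows that the two paths meet with probability at most $q_\Delta(a,b)$. One proposal therefore takes at least $1/q_\Delta(a,b)$ attempts on average.

### 3.1. The Ornstein–Uhlenbeck bridge

Let $dX_t=-\theta X_t\,dt+\sqrt{2\theta}\,dW_t$. The case $\theta=1/2$ is studied numerically in [6]. With $\psi=e^{-\theta\Delta}$, $u=(b-a)/2$ and $v=(a+b)/2$, the Gaussian transition density gives
$$\frac1{q_\Delta(a,b)}=\sqrt{1-\psi^2}\,\exp\Bigl(\frac{\psi u^2}{1-\psi}-\frac{\psi v^2}{1+\psi}\Bigr). \tag{3.1}$$
Fix $\theta$ and $\Delta$, and consider the bridge from $-b$ to $b$ as $b\to\infty$. The number of attempts for the two-path proposal is at least of order $\exp(\psi b^2/(1-\psi))$. After rescaling, (2.6) holds with $r=1$, and $I=O(b^2)$. So Theorem 2.5 gives an exact bridge at expected cost $O(b^6\log^2b)$.

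### 3.2. A bridge over a high barrier

Let $dX_t=(X_t-X_t^3)\,dt+\sigma\,dW_t$, with $a=-1$, $b=1$, $\Delta$ fixed and $\sigma\downarrow0$. Two paths from $a$ and $b$ can meet only if one of them reaches 0. The probability of this is exponentially small in $\sigma^{-2}$.

The process $X/\sigma$ has drift $y-\sigma^2y^3$, which satisfies (2.6) with $r=3$ and $K_0=1/\sigma$. Restricting Girsanov's formula to paths with $|y|\le2/\sigma$ gives $I=O(\sigma^{-2})$. An exact transition path therefore has expected cost $O(\sigma^{-6}\log^2(1/\sigma))$. The algorithm is not told where the barrier is.

## 4. Likelihood inference

Suppose that a diffusion is observed at discrete times, with values $x_0,\dots,x_M$ and spacings $\Delta_1,\dots,\Delta_M$. The Gibbs sampler of Roberts and Stramer [22], and the EM-algorithms of Beskos, Papaspiliopoulos, Roberts and Fearnhead [3] and of [6], repeatedly impute the $M$ missing bridges of the process transformed to unit diffusion coefficient. We work on that scale. Let $I_i$ and $S_i$ be the values of $I$ and $S$ for the $i$th interval at the current parameter. Thus $I_i$ is the negative part of the $i$th term of the log-likelihood.

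**Corollary 4.1.** *Assume that (2.6) holds at the current parameter.*

*(i) For any data, all missing paths can be imputed exactly at expected cost at most $C_r\sum_{i=1}^M\Delta_i(I_i+S_i)^5$.*

*(ii) If $b$ is drawn from $p_\Delta(a,\cdot)$, the expected cost of an exact bridge is at most $C_r\Delta S_0^5$, where $S_0=\log(2+K_0+|a|+\Delta+\Delta^{-1})$.*

*Proof.* The bridges are independent given the data, so (i) follows from Theorem 2.5.

For (ii), put $w_t=|a|+K_0\Delta+2t\sqrt\Delta$. As in the proof of Theorem 2.5, $\mathbb P(|b|>w_t)\le2e^{-t^2/2}$. Hence
$$\mathbb P(I>t)\le2w_te^{-t}+2e^{-t^2/2}.$$
Since $w_t\le C(1+t)e^{2S_0}$, these two bounds give $\mathbb E(I+S)^5\le CS_0^5$. ∎

Part (ii) gives a cost that is linear in $\Delta$ up to logarithms, for null recurrent and transient diffusions as well as for ergodic ones.

Part (i) matters even for modest errors in the parameter. In Section 3.1, take $\Delta=1$ and stationary data generated with $\theta=1/2$. Then $u$ and $v$ are independent, and $u$ has density proportional to $\exp(-u^2/(1-e^{-1/2}))$. The expectation of (3.1) is therefore infinite as soon as
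$$\frac{\psi}{1-\psi}\ge\frac1{1-e^{-1/2}}.$$
This is the case at $\theta=0.3$. At that parameter value, the two-path proposal has infinite expected cost per observation. The present algorithm has finite expected cost at every $\theta>0$, because $I$ grows only quadratically in the end-points.

## 5. Conclusion

In one dimension, the ability to simulate a diffusion forwards is enough to simulate any of its bridges exactly. Under the growth condition (2.6), the overhead is polylogarithmic in the inverse transition density and in the other parameters. The order of the real line is used twice: bisection in a coalescing family finds the splitting levels, and the same bisection supplies the bound that makes the splitting exact. Exactness holds for every choice of the tuning parameters, which affect only the cost.

Two matters remain open. Theorems 2.5 and 2.9 place the optimal power of $\log(1/p_\Delta(a,b))$ between one and three, and we do not know its value. Also, the time step in (2.5) was chosen to keep the proof short. A practical implementation would need a much coarser step, together with an extension of the exact crossing methods of [20] to coalescing families.
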